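# Universality of Partial Identification with Three Variables, and a Barrier to Local Training of Generative Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative methods for partial identification first fit a causal model to the data, then deform it to raise or lower a treatment effect while keeping the fit. We study the set of effects that this search has to explore. Take one treatment and two outcomes, each confounded with the treatment by its own independent latent variable. We prove that every nonempty compact semialgebraic set of strictly positive probability vectors is exactly the identified set of an interventional distribution in this graph, for some finitely supported data law with four treatment levels. No other set of such vectors occurs. In particular, the identified set of an average treatment effect can have any finite number of components. Approximate versions hold on open sets of strictly positive tables and, for Lipschitz mechanisms, for smooth positive densities. Consequently, training that takes small steps and stays close to the data can return a narrow interval that misses the truth, whatever the architecture and however large the sample. Finally, a confounding pattern guarantees an interval for every choice of directed edges if and only if its maximal cliques are disjoint.

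## 1 Introduction

Decisions about a treatment often have to be made from observational data, where hidden confounding leaves the average treatment effect (ATE) undetermined. Partial identification responds by reporting the range of effects that agree with the data and the causal graph [Manski, 2003].

Balazadeh, Syrgkanis and Krishnan [2022] compute this range in general graphs with a generative model. Their algorithm has two phases. The first fits the observed distribution. The second pushes the effect up or down under a constraint on the distance to the data. Their guarantee, for linear models, concerns the *global* optimum of this program. So does the nonlinear guarantee of Tan, Blanchet and Syrgkanis [2024].

A search that stops short of the global optimum returns bounds that are too narrow and may exclude the true effect. So it matters whether a fitted model can be deformed into the extreme ones at all. This is a question about the shape of the identified set. In the instrumental variable (IV) model with finite alphabets, that set is a polytope [Balke and Pearl, 1997]. For general graphs with finite alphabets, it is known to be compact and semialgebraic.

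We show that this general description is already sharp for three variables. Consider the *confounded fork*

$$X\leftarrow T\rightarrow Y,\qquad X\leftrightarrow T\leftrightarrow Y. \tag{1}$$

Here $T$ is the treatment, $Y$ is the target, and $X$ is a second outcome. The two confounders are independent. Suppose all three variables are binary, with the following law.

| | $Y=X=0$ | $Y=X=1$ |
|---|---|---|
| $T=0$ | 0.81 | 0.01 |
| $T=1$ | 0.09 | 0.09 |

Then the ATE on $Y$ is either $0$ or $0.8$, and no other value is possible (Section 5). A model of the first kind cannot be deformed into one of the second kind without losing its fit.

We prove four results.

- **Universality.** Among nonempty sets of strictly positive probability vectors, the identified sets that arise from finitely supported laws on the fork are exactly the compact semialgebraic sets (Theorem 1).
- **Stability.** Any set of outcome distributions is approximately an identified set throughout an open family of strictly positive tables. The same holds for a smooth positive density when mechanisms are Lipschitz (Theorem 2).
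- **Failure of local training.** Two-phase training that takes small steps and stays near the data can have arbitrarily low coverage for the ATE. If the initial fit does not depend on the query, no fixed number of restarts protects the effects on bounded functions of the outcome (Corollary 2).
- **A criterion on confounding.** A bidirected graph guarantees an interval for every choice of directed edges exactly when its maximal cliques are disjoint (Theorem 3).

## 2 Problem Setup & Background

**Data generating model.** A structural causal model $\mathcal M$ generates each observed variable from its observed parents, its latent parents and private noise. The directed graph is acyclic, and all latents and noises are independent. Following Xia et al. [2021] and Balazadeh et al. [2022], there is one latent for each maximal clique of bidirected edges. These cliques are called *$C^2$-components*. Observed variables take values in $[0,1]$, latents are unrestricted, and a mechanism may ignore some of its arguments.

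We write $P_{\mathcal M}$ for the observed law and $Y_t$ for the outcome under the intervention $T=t$. The model is *compatible* with $P$ if $P_{\mathcal M}=P$. It is *$L$-Lipschitz* if every mechanism is $L$-Lipschitz in its observed parents, for all values of its other arguments.

**Treatment effects and identified sets.** We fix the baseline $t_0=0$ and the dose $d=1$. For $h:[0,1]\to[0,1]$, put

$$\mathrm{ATE}^h_{\mathcal M}=\mathbb E\,h(Y_d)-\mathbb E\,h(Y_{t_0}).$$

The usual ATE is the case $h(y)=y$.

**Definition 1 (Identified sets).** With $W_1$ the Wasserstein distance, let

$$\begin{aligned}
\mathcal I(P)&=\{\mathrm{Law}_{\mathcal M}(Y_d): P_{\mathcal M}=P\},\\
\mathcal I^L_\alpha(P)&=\{\mathrm{Law}_{\mathcal M}(Y_d): \mathcal M\text{ is $L$-Lipschitz},\ W_1(P_{\mathcal M},P)\le\alpha\}.
\end{aligned}$$

The identified set of the ATE is its set of values over compatible models. Two sets of laws are *$\delta$-close* if each member of either set is within $W_1$-distance $\delta$ of a member of the other.

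A subset of $\mathbb R^k$ is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities.

**Response functions in the fork.** In graph (1), the random functions $f(t)=Y_t$ and $g(t)=X_t$ depend on disjoint sets of latents. Hence

$$f\perp g,\qquad Y=f(T),\qquad X=g(T). \tag{2}$$

Conversely, suppose $T$ has finitely many levels. Then every joint law of $(f,g,T)$ with $f\perp g$ defines a model on the fork. Take $f$ and $g$ as the two latents, and draw $T$ from its conditional law given them.

## 3 Related Work

**Partial identification.** Sharp bounds are values of linear programs in the IV model [Balke and Pearl, 1997] and in several larger classes [Sachs et al., 2023]. Shridharan and Iyengar [2023] study graphs with one latent per confounded component. Bellot [2026] characterizes when a reduced linear program is exact, for graphs with at most two latents per component.

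General discrete problems are polynomial programs [Zhang, Tian and Bareinboim, 2022; Duarte et al., 2024], because finitely many latent states suffice [Rosset, Gisin and Wolfe, 2018]. Theorem 1 is a converse to the resulting semialgebraic description.

The fork appears in Evans [2016], and Lauand et al. [2023] show that its set of observed laws is not convex. We study the interventional laws compatible with one observed law. Disconnected identified sets are known under parametric assumptions, for example in finitely identifiable linear models [Foygel, Draisma and Drton, 2012]. In Theorem 1 the graph is the only assumption.

**Generative causal models.** Hu et al. [2021], Xia et al. [2021] and Balazadeh et al. [2022] optimize causal effects over generative models. Tan et al. [2024] prove consistency results under Lipschitz regularization. Zhu et al. [2026] extrapolate along a path of penalized fits, and assume global minimizers to conclude that the limit is the bound. Corollary 2 shows that the global optimality assumed in such guarantees cannot in general be obtained by local search near the data.

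**Universality and proof tools.** Theorem 1 is in the tradition of Mnëv [1988]. Its closest relatives that we know concern Nash equilibria [Levy, 2016; Vigeral and Viossat, 2016] and nonnegative matrix factorizations [Shitov, 2016]. We know of no earlier result of this kind for identified sets in a fixed nonparametric causal graph.

Three tools come from elsewhere. The reduction of polynomial equations to addition and inversion follows Abrahamsen, Adamaszek and Miltzow [2018]. Our encoding of hidden values adapts the masked truth tables of secure computation [Ishai et al., 2013]. Lemma 3 adapts the argument of Erdős and Rényi [1963] that random graphs have no symmetries.

## 4 The Shape of Identified Sets

### 4.1 Universality

**Theorem 1 (Universality).** *Fix distinct $y_1,\dots,y_k\in[0,1]$ with $k\ge2$. Let $K$ be a nonempty set of strictly positive probability vectors on these points. The following are equivalent.*

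1. *$K$ is compact and semialgebraic.*
2. *$K=\mathcal I(P)$ for a finitely supported law $P$ on the fork.*

*In this case $P$ can be chosen with $T\in\{0,\frac13,\frac23,1\}$ and with the law of $Y_{t_0}$ point identified. That law is uniform on a finite set whose points may be placed anywhere in $[0,1]$. If $K$ is a finite union of sets defined by non-strict polynomial inequalities over $\mathbb Q$, then the probabilities in $P$ can be chosen rational.*

The proof is in Appendix A. Its main step makes the two confounders do the work of an instrument. Each outcome displays a random key, and the data force that key to be the same at three treatment levels. The pair of keys selects a test. Together, the tests impose chosen polynomial equations on the laws of the latents, and the observed law does not reveal which solution is in use.

**Corollary 1 (Average effects).** *Every nonempty finite union $S\subset(-\frac12,\frac12)$ of closed intervals and points is the identified set of the ATE for a finitely supported law on the fork. Every algebraic number in $(-\frac12,\frac12)$ is the point-identified ATE of such a law with rational values and probabilities.*

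*Proof.* Take $(y_1,y_2)=(0,1)$ and $K=\{(\frac12-s,\frac12+s):s\in S\}$. Place the values of $Y_{t_0}$ symmetrically about $\frac12$. An algebraic number is defined by a rational polynomial equation and a closed rational interval, and all outcome values in the construction can be chosen rational. ∎

So the fork has no formula for sharp bounds, valid for all finite alphabets, that is built from arithmetic, radicals, maxima and minima.

### 4.2 Positive tables and continuous variables

The tables in Theorem 1 contain zeros. The next result shows that the phenomenon depends neither on zeros nor on discreteness.

**Theorem 2 (Stability).** *Let $K$ be any nonempty set of laws on $[0,1]$, let $y_*\in[0,1]$, and let $\delta>0$. The following hold on the fork.*

**(a)** *For suitable finite alphabets, there is a nonempty open set of strictly positive tables $P$ for which $\mathcal I(P)$ is $\delta$-close to $K$.*

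**(b)** *For each $L\ge10$ there are $\alpha_0>0$ and a law $P$ with a strictly positive $C^\infty$ density on $[0,1]^3$ such that $\mathcal I^L_\alpha(P)$ is $\delta$-close to $K$ for every $\alpha\in[0,\alpha_0]$.*

*In every model that enters these sets, the law of $Y_{t_0}$ is within $\delta$ of the point mass at $y_*$.*

The proof is in Appendix B.

### 4.3 Consequences for training

**Definition 2 (Local procedure).** An *$(R,\alpha,\varepsilon)$-local procedure* receives $n$ independent observations, with empirical law $P^n$.

- In Phase 1, it computes $R$ starting models, possibly at random, without using $h$.
- In Phase 2, it produces finite sequences of models, each beginning at a starting model. Consecutive values of $\mathrm{ATE}^h$ differ by at most $\varepsilon$.

All these models are $L$-Lipschitz and satisfy $W_1(P_{\mathcal M},P^n)\le\alpha$. The output is the smallest interval containing all values of $\mathrm{ATE}^h$ encountered.

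The definition places no limit on the architecture, the update rule or the number of steps.

**Corollary 2 (Failure of local training).** *Fix $L\ge10$, $R\ge1$ and $\delta\in(0,\frac14)$. There are $\alpha,\varepsilon>0$ and a law $P$ on the fork, with a smooth positive density, such that the following hold for all large $n$.*

**(a)** *For every $(1,\alpha,\varepsilon)$-local procedure, some compatible $L$-Lipschitz model has its ATE covered with probability at most $\delta$.*

**(b)** *For every $(R,\alpha,\varepsilon)$-local procedure, there are a Lipschitz function $h$ and a compatible $L$-Lipschitz model with $\mathrm{ATE}^h\ge1-\delta$ such that the output lies in $[-\delta,\delta]$ with probability at least $1-\delta$.*

The proof is in Appendix C. The constants $\alpha$ and $\varepsilon$ do not depend on $n$. The corollary therefore covers procedures whose tolerance and steps shrink to zero.

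### 4.4 Which confounding patterns are safe

We call a path of models *continuous* if the joint law of their response functions varies continuously in total variation.

**Theorem 3 (Dichotomy).** *Fix a bidirected graph.*

**(a)** *Suppose its $C^2$-components are pairwise disjoint. Then, for every acyclic choice of directed edges and every $P$, any two compatible models are joined by a continuous path of compatible models. The identified set of every ATE is an interval. Both statements also hold within the $L$-Lipschitz models.*

*If, in addition, the alphabets are finite, $P$ is strictly positive and $T$ is a single variable, then $\mathcal I(P)$ is convex. From any compatible model, some compatible path moves $\mathrm{Law}(Y_d)$ linearly to any chosen point of $\mathcal I(P)$. The same holds for the ATE.*

**(b)** *Suppose two $C^2$-components overlap. Then there are variables $T,Y,X$ such that, with directed edges $T\to Y$ and $T\to X$, all the identified sets in Theorems 1 and 2 occur.*

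The proof is in Appendix D. Part (a) rests on the factorization of Tian and Pearl [2002], and its finite case is implicit in the linear programming literature. Part (b) shows that the condition is sharp.

**Remark.** The back-door, front-door and IV graphs satisfy (a). The fourth graph in the experiments of Balazadeh et al. [2022] is leaky mediation: $T\to X\to Y$ with $T\leftrightarrow Y\leftrightarrow X$. Its identified sets are also convex. Given two compatible models, couple the latents and noises entering $T$ so that $T$ agrees. Then let a coin shared by $X$ and $Y$ choose between the models. So gaps in the identified set could not have appeared in any of those four graphs.

## 5 A Binary Example

We verify the example from the introduction, which contains two ideas of the general proof. For $\rho\in(0,\frac12)$, let $Y=X$ almost surely, with

$$P(T=0,Y=1)=\rho^2,\qquad P(T=0,Y=0)=(1-\rho)^2,$$

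$$P(T=1,Y=0)=P(T=1,Y=1)=\rho(1-\rho).$$

**The data determine the selection rule.** In a compatible model, put $a=\Pr(f(0)=1)$ and $b=\Pr(g(0)=1)$. By (2), $\rho^2\le ab$ and $(1-\rho)^2\le(1-a)(1-b)$. Hence

$$1\le\sqrt{ab}+\sqrt{(1-a)(1-b)}\le1,$$

where the second inequality is Cauchy–Schwarz. All these inequalities are therefore equalities. It follows that $f(0)$ and $g(0)$ are Bernoulli$(\rho)$, and that $T=0$ exactly when $f(0)=g(0)$.

**The selection rule leaves two options.** On the product event $\{f(0)=0\}\cap\{g(0)=1\}$ we have $T=1$, so $f(1)=g(1)$. These two variables are conditionally independent and equal, so they are constant on that event. The same holds on $\{f(0)=1\}\cap\{g(0)=0\}$. Both outcome values occur with $T=1$, so the two constants differ. This leaves

$$\big(f(1),g(1)\big)=\big(f(0),1-g(0)\big)\quad\text{or}\quad\big(f(1),g(1)\big)=\big(1-f(0),g(0)\big).$$

Both options generate $P$. The identified set of the ATE is $\{0,1-2\rho\}$.

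## 6 Conclusion, Limitations and Future Work

Two confounders that meet at the treatment already produce every compact semialgebraic shape inside the open probability simplex. A narrow output from a well-fitted generative model is therefore not, by itself, evidence that an effect is nearly identified.

The results have several limits. The general construction uses very large outcome alphabets, and we do not know how often gaps occur in applications. With strict positivity we prove approximate universality only. Corollary 2 does not cover methods that move far from the data during training, or global methods such as branch and bound. Finally, Theorem 3 classifies confounding patterns over all choices of directed edges. Classifying individual mixed graphs remains open.

## Appendix A. Proof of Theorem 1

We first prove that (2) implies (1). Restrict $f$ and $g$ to $d$ and the observed treatment levels. Keep the values $y_j$ and all outcome values observed under $P$, and merge the remaining values into one. This changes neither compatibility nor the law of $Y_d$.

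Now $(f,g,T)$ ranges over a finite set. Independence and compatibility are polynomial equations in its joint law. So $K$ is a linear image of a compact semialgebraic set. It is compact, and it is semialgebraic by the Tarski–Seidenberg theorem.

The converse needs three lemmas. We write $[k]=\{1,\dots,k\}$ and identify $y_j$ with $j$.

### A.1 Three lemmas

**Lemma 1 (Product equations).** *Let $K$ be as in (1) of the theorem, and let $J\ge1$ be an integer. There are finite sets $W,W'$, maps $o:W\to[k]$ and $\zeta:W\to[J]$, and finitely many equations*

$$\mu(E_i)\,\nu(F_i)=c_i,\qquad E_i\subseteq W,\quad F_i\subseteq W',\quad c_i>0, \tag{3}$$

*in probability measures $\mu$ on $W$ and $\nu$ on $W'$, with these properties:*

- *As $(\mu,\nu)$ ranges over the solutions, the law of $o$ under $\mu$ ranges exactly over $K$.*
- *Every set $\{o=j,\zeta=l\}$ occurs among the $E_i$.*

*Proof.* A closed semialgebraic set can be written as $K=\bigcup_a\bigcap_b\{x:H_{ab}(x)\ge0\}$ with finitely many polynomials $H_{ab}$ [Bochnak, Coste and Roy, 1998, Theorem 2.7.2]. Consider the equations

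$$s_{ab}^4=H_{ab}(x)^2\ \text{ for all }a,b,\qquad \prod_a\sum_b\big(s_{ab}^2-H_{ab}(x)\big)^2=0.$$

The first group says that $s_{ab}^2=|H_{ab}(x)|$. The last equation then says that $x\in K$. So the real solution set is compact and projects onto $K$. Translate the $s_{ab}$ by an integer so that all solutions have positive coordinates. Rewrite each equation as an equality of two nonzero polynomials with positive coefficients.

Next, introduce a positive unknown for each intermediate value in the evaluation of these polynomials. Four kinds of equation suffice, with $c>0$ and $a\ne b$:

$$x_a=c,\qquad x_a=c\,x_b,\qquad x_a+x_b=x_e,\qquad \frac1{x_a}+\frac1{x_b}=\frac1{x_e}. \tag{4}$$

Indeed, the equations $z=x+1$, $1/z+1/z'=1/x$ and $x+z''=z'$ force $z''=x^2$. Products follow from $(x+x')^2=x^2+x'^2+2xx'$. Each new unknown is a positive continuous function of the old ones. We obtain a system of the form (4) in $x_1,\dots,x_n$. Its set of positive solutions is compact and projects onto $K$ in the first $k$ coordinates.

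Choose a rational $\epsilon>0$ with $\epsilon\sum_ax_a\le1$ and $\epsilon\sum_a1/x_a\le1$ on this set. Put

$$W=[k]\times[J]\times\{0,\dots,n\},\qquad W'=\{0,\dots,n\}.$$

Let $o$ and $\zeta$ be the first two coordinates of $W$. Let $D_a\subset W$ be the set where the third coordinate is $a$.

Impose $\mu(D_a)\nu(a)=\epsilon^2$ for $a\in[n]$. Equivalently, $\mu(D_a)=\epsilon x_a$ and $\nu(a)=\epsilon/x_a$ for some $x_a>0$. The four kinds of equation in (4) become

$$\mu(D_a)\nu(W')=c\epsilon,\qquad \mu(D_a)\nu(b)=c\epsilon^2,$$

$$\mu(D_a\cup D_b)\nu(e)=\epsilon^2,\qquad \mu(D_e)\nu(\{a,b\})=\epsilon^2.$$

Finally impose $\mu(o=j,\zeta=l)\,\nu(j)=\epsilon/J$, which says that $\mu(o=j,\zeta=l)=x_j/J$.

Every solution $(\mu,\nu)$ gives a positive solution $x$, and $o$ has law $(x_1,\dots,x_k)$. Conversely, given $x$, take the three coordinates of $W$ independent and put the leftover mass of each measure at $0$. ∎

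The next lemma stores a hidden value in three views. No single view reveals anything about the value.

Let $\Omega$ be a finite set, identified with a cyclic group. Let $\mathcal U$ be the set of all functions $\Omega\to\{\pm1\}$. To *encode* $w\in\Omega$, draw $b\in\Omega$ and $r\in\{\pm1\}^{\Omega\times\mathcal U}$ independently and uniformly, and set

$$a=b+w,\qquad s(e,u)=r(e,u)\,u(e-b).$$

The three *views* are

$$A_0=(a,r),\qquad A_1=(a,s),\qquad A_2=(r,s).$$

Each of the *fields* $a,r,s$ appears in two views. For $u\in\mathcal U$, define the sign $\beta_0^u=r(a,u)$ from $A_0$, and the sign $\beta_1^u=s(a,u)$ from $A_1$.

**Lemma 2 (Encoding).** *The law of each view does not depend on $w$, and $A_0$ and $A_1$ are uniform. Conversely, suppose three views agree on their shared fields and $A_2$ is a possible output of the encoding. Then they determine an element $w\in\Omega$ with*

$$\beta_0^u\beta_1^u=u(w)\quad\text{for all }u\in\mathcal U. \tag{5}$$

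*For views produced by the encoding, this element is the encoded one.*

*Proof.* Given $w$, the field $a$ is uniform. Given $w$ and $b$, each of $r$ and $s$ is uniform. The pair $(r,s)$ is a function of $(b,r)$. This proves the first claim.

For the converse, $\mathcal U$ separates points, so $(r,s)$ determines $b$. Take $w=a-b$. ∎

The last lemma supplies a table of labels with no symmetries. A *diagonal* of $\mathbb Z_N^2$ is a set of cells $(p,q)$ on which $q-p$ is constant.

**Lemma 3 (Rigid table).** *Let $\Lambda$ be a finite set of $m\ge2$ labels. There are a multiple $N$ of $k$ and a map $\tau:\mathbb Z_N^2\to\Lambda$ with these properties:*

1. *Each label fills a band of $2k$ consecutive diagonals, and possibly other cells.*
2. *Let $\lambda\ne\lambda'$ be labels, and let $\pi,\pi'$ be permutations of $\mathbb Z_N$, not both the identity. Then some cell has $\tau(p,q)=\lambda$ and $\tau(\pi p,\pi'q)=\lambda'$.*

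*Proof.* Reserve disjoint bands for the labels. This uses $B=2km$ cells in every row and column. Label all other cells independently and uniformly.

Fix $\lambda,\lambda',\pi,\pi'$. Let $a\ge2$ be the larger of the numbers of points moved by $\pi$ and by $\pi'$. At least $a(N-2B)$ cells are moved, are unreserved, and have an unreserved image. Each pair consisting of a cell and its image meets at most two other such pairs. So at least a third of these pairs can be chosen disjoint.

Each chosen pair independently receives the labels $(\lambda,\lambda')$ with probability $m^{-2}$. At most $N^a$ permutations move at most $a$ points. Hence property 2 fails with probability at most

$$m^2\sum_{a\ge2}\Big(N^2e^{-(N-2B)/(3m^2)}\Big)^a.$$

This is less than $1$ for large $N$. ∎

### A.2 Construction of the observed law

Let $x_{\min}>0$ be the smallest coordinate of any vector in $K$. Apply Lemma 1 with $J\ge1/x_{\min}$.

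Put $\Omega=W\times\{\pm1\}$ and $\Omega'=W'\times\{\pm1\}$. Regard $o,\zeta,E_i,F_i$ as defined on these larger sets. Write $\sigma(w)$ for the added sign, and define

$$u_i^{\pm}(w)=\begin{cases}1,&w\in E_i,\\ \pm\sigma(w),&w\notin E_i.\end{cases}$$

Define $v_i^\pm$ on $\Omega'$ from $F_i$ in the same way. Then

$$u_i^++u_i^-=2\cdot\mathbf 1_{E_i},\qquad v_i^++v_i^-=2\cdot\mathbf 1_{F_i}. \tag{6}$$

Let $\chi_{jl}:\Omega\to\{\pm1\}$ equal $-1$ exactly on $\{o=j,\zeta=l\}$.

For the rest of Appendix A, we call the four treatment levels $0,1,2,d$, where $0$ is the baseline.

**Responses.** Fix a solution $(\mu,\nu)$ of (3), and write $x_j=\mu(o=j)$. Draw the following independently:

- $w\in\Omega$, from $\mu$ and a fair sign;
- $w'\in\Omega'$, from $\nu$ and a fair sign;
- uniform *keys* $p,q\in\mathbb Z_N$.

Encode $w$ and $w'$ independently. This gives views $A_t,A'_t$ and signs $\beta_t^u,\beta_t'^{\,v}$. Let $j(q)\in[k]$ be the residue of $q$ modulo $k$. Set

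$$f(t)=(p,A_t),\quad g(t)=(q,A'_t)\quad(t=0,1,2),\qquad f(d)=o(w),\quad g(d)=j(q).$$

At each level $t\ne d$, represent the finitely many possible responses by any distinct numbers in $[0,1]$.

**Treatment.** The label $\tau(p,q)$ determines how $T$ is chosen. Here $\tau$ and $N$ come from Lemma 3, applied to the following finite set of labels.

1. **Audit$(t)$**, for $t=0,1,2$. Set $T=t$.

2. **Check.** There is one label for each field of either encoding and each possible value $z$ of that field. Let $t<t'$ be the two levels that show the field. Set $T=t$ if the field equals $z$, and $T=t'$ otherwise.

3. **Product$(u,v,c)$.** For each $i$, each $u\in\{u_i^+,u_i^-\}$ and each $\bar v\in\{v_i^+,v_i^-\}$, there are two labels, $(u,\bar v,c_i)$ and $(u,-\bar v,-c_i)$. Put $e_t=\beta_t^u\beta_t'^{\,v}$ for $t=0,1$. If $e_0\ne e_1$, choose the level with $e_t=1$. Otherwise choose $0$ or $1$ by a fair coin.

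4. **Dose$(l,\eta)$**, for $l\in[J]$ and $\eta=\pm1$. Put $j=j(q)$ and $u=\chi_{jl}$. Call level $0$ *open* if $\beta_0^u=\eta$, and level $1$ *open* if $\beta_1^u=-\eta$.
   - If neither level is open, set $T=d$.
   - Otherwise, if $o(w)=j$, set $T=d$ with probability $\kappa_j$.
   - In all remaining cases, choose uniformly among the open levels.

It remains to specify $\kappa_j$. Let $n_j>0$ be the number of Dose cells with $j(q)=j$. Fix rational numbers $\theta_j\in[x_{\min}/2,x_{\min}]$ such that the products $n_j\theta_j$ are distinct. These numbers do not depend on $(\mu,\nu)$.

By (5), exactly one level is open when $u(w)=1$. When $u(w)=-1$, both levels are open or neither is, with equal probabilities. So neither is open with probability $x_j/(2J)$, and this event implies $o(w)=j$. Since $x_j/(2J)\le\theta_j\le x_j$, we can choose $\kappa_j\in[0,1]$ so that

$$\Pr(T=d\mid p,q)=\theta_{j(q)}\quad\text{in every Dose cell}. \tag{7}$$

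### A.3 All solutions generate the same law

By Lemma 2, for $t\ne d$ the pair $(f(t),g(t))$ is independent of $(w,w')$, and its law does not depend on the solution. We check that $\Pr(T=t\mid f(t),g(t))$ does not depend on the solution either.

**Audit and Check cells.** This probability is $0$ or $1$, and it is determined by the displayed values.

**Product cells.** We have $\mathbb Eu_i^\pm=\mu(E_i)$ and $\mathbb Ev_i^\pm=\nu(F_i)$. By (3), $u(w)v(w')=1$ with probability $(1+c)/2$. Also $e_0e_1=u(w)v(w')$. So for $t\in\{0,1\}$ the conditional probability of $T=t$ is $(1+c)/4$ if $e_t=-1$, and $(3-c)/4$ if $e_t=1$. In particular,

$$\Pr(e_T=-1\mid p,q)=\frac{1+c}4. \tag{8}$$

**Dose cells.** The conditional probability is $0$ at level $2$ and at a closed level. At an open level, it is the mean of the function of $w$ that equals

- $1-\kappa_j\mathbf 1\{o(w)=j\}$ when $u(w)=1$;
- $(1-\kappa_j)/2$ when $u(w)=-1$.

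This mean is the same constant for both levels. Each level is open with probability $\frac12$, so (7) shows that the constant is $1-\theta_j$.

Finally, $T=d$ occurs only in Dose cells, and then $Y=X=j(q)$. Hence

$$\Pr(T=d,\ Y=X=j)=n_j\theta_j/N^2. \tag{9}$$

All solutions therefore generate one law $P$. Since $Y_d=o(w)$, we get $K\subseteq\mathcal I(P)$. If the $H_{ab}$ have rational coefficients, then all the $c_i$ and all probabilities in $P$ are rational.

### A.4 Every compatible model gives a solution

Let $(f,g,T)$ be any model compatible with $P$. We use only (2).

**Step 1: the laws of $f(t)$ and $g(t)$ are determined for $t\ne d$.** Let $P_t,Q_t$ be these laws in the construction. Let $\widetilde P_t,\widetilde Q_t$ be the laws in the given model. Suppose $y$ and $x$ lie in the supports of $P_t$ and $Q_t$, and their keys form an Audit$(t)$ cell. Then

$$P_t(y)Q_t(x)=P(T=t,Y=y,X=x)\le\widetilde P_t(y)\widetilde Q_t(x). \tag{10}$$

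Some coupling of $P_t$ and $Q_t$ is supported on such pairs. To build it, draw the keys uniformly from one diagonal in the band of Audit$(t)$, and draw the views independently. Taking logarithms in (10) and averaging under this coupling gives

$$0\le\sum_yP_t(y)\log\frac{\widetilde P_t(y)}{P_t(y)}+\sum_xQ_t(x)\log\frac{\widetilde Q_t(x)}{Q_t(x)}.$$

By Gibbs' inequality each sum is at most zero, with equality only when the two laws agree. Thus $\widetilde P_t=P_t$ and $\widetilde Q_t=Q_t$. This also proves the claim in the theorem about $Y_{t_0}$.

Now (10) is an equality. Writing $p_t,q_t$ for the keys in $f(t),g(t)$, we conclude that

$$\tau(p_t,q_t)=\mathrm{Audit}(t)\ \Longrightarrow\ T=t\qquad\text{almost surely}. \tag{11}$$

**Step 2: the keys do not depend on the level.** Fix $t\ne t'$ in $\{0,1,2\}$. Both $p_t$ and $p_{t'}$ are uniform. By Birkhoff's theorem, their joint law is a mixture of uniform laws on graphs of permutations. The same holds for $(q_t,q_{t'})$.

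Suppose either pair of keys differs with positive probability. Then the two supports contain the graphs of permutations $\pi$ and $\pi'$ that are not both the identity. By Lemma 3 and $f\perp g$, with positive probability

$$\tau(p_t,q_t)=\mathrm{Audit}(t)\quad\text{and}\quad\tau(p_{t'},q_{t'})=\mathrm{Audit}(t').$$

This contradicts (11).

So $f$ has a single key $p$, and $g$ has a single key $q$. Given the cell $(p,q)$, the two responses are independent. The conditional law of $f$ depends only on $p$, and that of $g$ only on $q$.

Each cell has probability $N^{-2}$, and the observation reveals the cell whenever $T\ne d$. Therefore, **in each cell, every observation with $T\ne d$ has the same probability as in the construction.** By subtraction, so does the event $T=d$.

**Step 3: the views can be decoded.** Take a field of the first encoding, shown at levels $t<t'$, and a value $z$. Every row of $\tau$ contains the corresponding Check label. By Step 2, almost surely in that cell, the field in $f(t)$ equals $z$ or the field in $f(t')$ differs from $z$.

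This statement concerns $f$ alone, so it holds almost surely given each key $p$. It holds for all $z$, so the two copies of the field agree. Using columns gives the same conclusion for $g$.

By Step 1 and Lemma 2, $f$ determines an element $w\in\Omega$ satisfying (5). Likewise $g$ determines an element $w'\in\Omega'$.

**Step 4: the decoded values satisfy (3).** Consider a cell labelled Product$(u,v,c)$. By Step 1, $e_0$ and $e_1$ have conditional mean zero. Hence

$$\Pr(e_0=e_1=-1\mid p,q)=\frac{1+\mathbb E[u(w)\mid p]\;\mathbb E[v(w')\mid q]}4.$$

In this cell $T\in\{0,1\}$, so the event on the left implies $e_T=-1$. By (8), the product of the two conditional means is at most $c$.

Now fix $i$, $u\in\{u_i^\pm\}$ and $\bar v\in\{v_i^\pm\}$. Put $\xi_p=\mathbb E[u(w)\mid p]$ and $\xi'_q=\mathbb E[\bar v(w')\mid q]$. The two corresponding labels give

$$\xi_p\xi'_q\le c_i\ \text{ on one band},\qquad \xi_p\xi'_q\ge c_i>0\ \text{ on another}.$$

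Two consecutive diagonals connect all rows and columns. So the second band shows that all $\xi_p$ and $\xi'_q$ are nonzero and have a common sign.

The product of $\xi_p\xi'_q$ along a diagonal is the same for every diagonal. By the first band, it is at most $c_i^N$. So equality holds in every cell of the second band. Comparing two consecutive diagonals shows that $\xi'_q$ is constant in $q$, and then $\xi_p$ is constant in $p$. Thus $\xi_p\xi'_q=c_i$ for all $p$ and $q$.

Sum over the four choices of $(u,\bar v)$ and use (6). This gives

$$\Pr(w\in E_i\mid p)\,\Pr(w'\in F_i\mid q)=c_i\quad\text{for all }p,q. \tag{12}$$

Averaging over $p$ and $q$ shows that the laws of $w$ and $w'$, projected to $W$ and $W'$, solve (3). So the law of $o(w)$ belongs to $K$.

**Step 5: $f(d)=o(w)$.** For each $p,j,l,\eta$, put $u=\chi_{jl}$. Let $\mathcal E(p,j,l,\eta)$ be the event that $f$ has key $p$, $\beta_0^u=-\eta$ and $\beta_1^u=\eta$. By (5), these events partition the sample space up to a null set, and $o(w)=j$ on $\mathcal E(p,j,l,\eta)$.

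Both signs have mean zero given $p$. Hence

$$\Pr\big(\mathcal E(p,j,l,\eta)\mid p\big)=\tfrac12\Pr\big(o(w)=j,\ \zeta(w)=l\mid p\big).$$

This is positive by (12) and the last property in Lemma 1.

Suppose the cell $(p,q)$ is labelled Dose$(l,\eta)$ and $j(q)=j$. On the product event

$$\mathcal E(p,j,l,\eta)\cap\{g\text{ has key }q\},$$

neither level is open. By Step 2, $T=d$ there, and so $f(d)=g(d)\in[k]$. These two variables are conditionally independent and equal. So they equal one constant on the two factors of the product event.

Every column meets the band of each Dose label. Hence $g(d)$ is a function of $q$. For every $q$, some row meets that band in both column $q$ and column $q+k$. So this function has period $k$, and

$$g(d)=\psi(j(q))\quad\text{for some }\psi:[k]\to[k].$$

Every row meets each band in a column of every residue. Hence $f(d)=\psi(o(w))$.

By Step 2, the event $\{T=d,\ j(q)=j\}$ has probability $n_j\theta_j/N^2$. Comparing with (9) gives

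$$\sum_{j:\,\psi(j)=j'}n_j\theta_j=n_{j'}\theta_{j'}\quad\text{for every }j'.$$

The right side is positive, so $\psi$ is onto and hence a bijection. The numbers $n_j\theta_j$ are distinct, so $\psi$ is the identity.

Thus $Y_d=o(w)$, and Step 4 gives $\mathcal I(P)\subseteq K$. ∎

## Appendix B. Proof of Theorem 2

Choose a finite set $K_0$ of strictly positive probability vectors on a fine grid such that $K_0$ is $\delta/2$-close to $K$. Apply Theorem 1 to $K_0$, placing all values of $Y_{t_0}$ within $\delta/2$ of $y_*$. Call the resulting law $P^*$. Let $\mathcal T=\{0,\frac13,\frac23,1\}$. For each $t\in\mathcal T$, the probability $\pi_t=P^*(T=t)$ is positive.

**Lemma 4.** *For each $L$ there is $\alpha_1>0$ with the following property. In every $L$-Lipschitz model with $W_1(P_{\mathcal M},P^*)\le\alpha_1$, the law of $Y_d$ is within $\delta/2$ of $K_0$. Also, the law of $Y_{t_0}$ is within $\delta/2$ of the law identified by $P^*$.*

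*Proof.* Otherwise, take a sequence of counterexamples whose observed laws converge to $P^*$. The vectors $(T,Y,X,f|_{\mathcal T},g|_{\mathcal T})$ lie in a compact cube, so a subsequence converges in law.

Independence of $f|_{\mathcal T}$ and $g|_{\mathcal T}$ passes to the limit. So do the closed conditions

$$|Y-f(t)|\le L|T-t|,\qquad |X-g(t)|\le L|T-t|\qquad(t\in\mathcal T).$$

In the limit $T\in\mathcal T$, so (2) holds and the limit is a model compatible with $P^*$. Weak convergence on $[0,1]$ implies convergence in $W_1$. This contradicts Theorem 1. ∎

Lemma 4 gives one direction of $\delta$-closeness, and the claim about $Y_{t_0}$, for all laws near $P^*$. It remains to construct nearby laws of the required kinds. Each must be exactly compatible with a model close to each point of $K_0$.

**Proof of (a).** Every function $\mathcal T\to[0,1]$ has a $3$-Lipschitz extension to $[0,1]$. So Lemma 4 applies to all models with $T\in\mathcal T$.

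Let $\mathcal A\subset[0,1]$ be a finite set containing all outcome values in the construction. Take the model of Appendix A for any point of $K_0$. With probability $\epsilon$, replace $f$ by a uniformly random function $\mathcal T\to\mathcal A$. Do the same independently for $g$. Continue to choose $T$ from the original responses.

The new observed law $P^\epsilon$ arises from $P^*$ by adding independent noise to $Y$ and $X$. So it is the same for all points of $K_0$, it is strictly positive, and it tends to $P^*$ as $\epsilon\to0$. The law of $Y_d$ moves by at most $\epsilon$. Fix $\epsilon\le\delta/2$ with $W_1(P^\epsilon,P^*)<\alpha_1$.

Let $\Delta$ be a signed table on $\mathcal T\times\mathcal A^2$ with total sum zero. Put

$$h_t=\epsilon^{-2}|\mathcal A|^2\,\Delta(t,f(t),g(t)),\qquad \bar h_t=\epsilon^{-2}\sum_{y,x}\Delta(t,y,x).$$

On the event that both responses were replaced, $T$ has law $\pi$ and is independent of the new responses. On this event, draw $T$ instead with probabilities

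$$\pi_t+h_t-\frac13\sum_{t'\ne t}\big(h_{t'}-\bar h_{t'}\big).$$

These sum to one, and they are positive when $\Delta$ is small. Given $(f(t),g(t))$, each term of the last sum has mean zero. So the observed law becomes exactly $P^\epsilon+\Delta$, while the laws of $f$ and $g$ are unchanged.

Every table in a small neighborhood of $P^\epsilon$ therefore satisfies (a).

**Proof of (b).** Partition $[0,1]$ into four intervals according to the nearest point of $\mathcal T$, and write $\ell(t)$ for that point. Choose a smooth $10$-Lipschitz function $\chi:[0,1]\to[0,1]$ that equals $1$ on $\mathcal T$ and vanishes near the three interior boundaries. Extend the responses of Appendix A by

$$\tilde f(t)=\chi(t)f(\ell(t)),\qquad \tilde g(t)=\chi(t)g(\ell(t)).$$

Choose a smooth positive density $\omega$ that gives mass $\pi_t$ to the interval of each $t\in\mathcal T$. It can be concentrated as near $\mathcal T$ as we wish. After choosing the discrete treatment level, draw the actual treatment from $\omega$ conditioned on that level's interval.

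Let $H(m,\cdot)$ be the quantile function of the normal law $\mathcal N(m,s^2)$ conditioned on $[0,1]$. With independent uniform noises $\xi$ and $\xi'$, put

$$Y_t=H(\tilde f(t),\xi),\qquad X_t=H(\tilde g(t),\xi').$$

We check that $H$ is $1$-Lipschitz in $m$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Write $a=-m/s$, $b=(1-m)/s$ and $H=m+sz$, where $\Phi(z)=(1-\xi)\Phi(a)+\xi\Phi(b)$. Then

$$\partial_mH=1-\frac{(1-\xi)\phi(a)+\xi\phi(b)}{\phi(z)}\in[0,1],$$

because $\phi\circ\Phi^{-1}$ is concave. So the new model is $10$-Lipschitz.

Its observed law $P$ is obtained from $P^*$ by a fixed Markov kernel. Hence $P$ is the same for all points of $K_0$. Its density is positive, and it is smooth within each treatment interval. Near an interior boundary $\chi=0$, so the density equals $\omega(t)$ times a fixed smooth function of $(y,x)$. It is therefore smooth everywhere.

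Let $\omega$ concentrate and let $s\to0$. Then $P\to P^*$, and the law of $Y_d$ tends to the chosen point of $K_0$. Choose the parameters so that these distances are at most $\alpha_1/2$ and $\delta/2$, respectively. Then (b) holds with $\alpha_0=\alpha_1/2$. ∎

## Appendix C. Proof of Corollary 2

Choose an integer $k\ge2R/\delta$. Apply Theorem 2(b) to the set of point masses at $1/k,2/k,\dots,1$, with $y_*=0$ and accuracy $\delta/(2k)$. Put

$$\alpha=\alpha_0/2,\qquad \varepsilon=1/(2k),\qquad h_j(y)=\max\{0,\,1-k|y-j/k|\}.$$

Every $L$-Lipschitz model within $\alpha_0$ of $P$ has a unique *index* $j$, for which $\mathrm{Law}(Y_d)$ is within $\delta/(2k)$ of the point mass at $j/k$. Each $h_i$ is $k$-Lipschitz. So a model of index $j$ satisfies

$$|\mathrm{ATE}-j/k|\le\delta/k,\qquad \mathrm{ATE}^{h_j}\ge1-\delta,\qquad |\mathrm{ATE}^{h_i}|\le\delta\quad(i\ne j). \tag{13}$$

For each $j$ there is an exactly compatible model $\mathcal M_j$ of index $j$. The sample has the same law under all the $\mathcal M_j$.

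Let $\mathcal B$ be the event $W_1(P^n,P)\le\alpha$. For large $n$, it has probability at least $1-\delta/2$. On $\mathcal B$, every model visited has an index.

**(a)** The ranges of the ATE for distinct indices are separated by at least $(1-2\delta)/k>\varepsilon$. So, on $\mathcal B$, every run keeps the index of the single starting model. The output then covers the ATE of at most one $\mathcal M_j$. For some $j$, the coverage is at most $1/k+\delta/2\le\delta$.

**(b)** The starting models do not depend on $h$, and they have at most $R$ distinct indices. So there is a $j$ such that, with probability at most $R/k\le\delta/2$, the event $\mathcal B$ occurs and some starting model has index $j$.

Take $h=h_j$, with true model $\mathcal M_j$. With probability at least $1-\delta$, the event $\mathcal B$ occurs and every run starts with $|\mathrm{ATE}^h|\le\delta$. By (13), leaving this range requires a step of at least $1-2\delta>\varepsilon$. So the output lies in $[-\delta,\delta]$. ∎

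## Appendix D. Proof of Theorem 3

**Proof of (a).** Let $\mathcal M_0$ and $\mathcal M_1$ be compatible with $P$. For a $C^2$-component $D$, let $U_D$ collect its latent and the private noises of its members. A *hybrid* model takes $U_D$ and the mechanisms of $D$ from one of the two models, separately for each $D$.

We claim that every hybrid is compatible with $P$. Order the observed variables topologically as $V_1,V_2,\dots$. We show by induction on $i$ that, for every $D$, the law of $(U_D,V_{\le i})$ in the hybrid equals its law in the model that supplied $D$. This is clear for $i=0$.

For the component containing $V_i$, the induction step holds because $V_i$ is the same function of $(U_D,V_{<i})$ in both models. In particular, $V_{\le i}$ has the law prescribed by $P$.

For any other component $D'$, d-separation gives $V_i\perp U_{D'}\mid V_{<i}$ in every model on the graph. So the law of $(U_{D'},V_{\le i})$ is determined by the laws of $(U_{D'},V_{<i})$ and $V_{\le i}$. Both already agree. This proves the claim.

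Now let the latent of each component contain both versions of itself and an independent coin of bias $s$. The coin selects which model the component follows. All members of the component see the coin, because they share the latent.

Given the coins, the model is a hybrid. So it is compatible for every $s\in[0,1]$. The joint law of its response functions is polynomial in $s$, and the Lipschitz constant is preserved. This gives the continuous path. The intermediate value theorem then shows that the identified set of the ATE is an interval.

Suppose next that the alphabets are finite and $P$ is strictly positive. Write $Q[S]$ for the law of the variables in $S$ when all other observed variables are fixed by intervention. Let $D_T$ be the component of $T$. By independence of the $U_D$, the joint law under an intervention on $T$ is

$$Q[D_T\setminus\{T\}]\prod_{D\ne D_T}Q[D].$$

Each factor $Q[D]=\prod_{V_i\in D}P(v_i\mid v_{<i})$ is determined by $P$ [Tian and Pearl, 2002]. So the interventional laws of a hybrid depend only on which model supplied $D_T$. Along the path above, they therefore move linearly from those of $\mathcal M_0$ to those of $\mathcal M_1$.

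**Proof of (b).** Let $T$ lie in two distinct maximal cliques. Their union is not a clique, so it contains nonadjacent vertices $Y$ and $X$. Both are adjacent to $T$. Add only the directed edges $T\to Y$ and $T\to X$.

The variables $Y$ and $X$ share no latent. So every model on this graph restricts to a model on the fork. Conversely, every model on the fork extends to this graph by making the other variables independent and uniform. Extending the laws of Theorems 1 and 2 in this way leaves their identified sets unchanged. ∎
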